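\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}

\title[When do nominal bonds suffice?]
{Investment, consumption and life insurance under inflation with multi-factor jumps. When do nominal bonds suffice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

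\begin{document}

\begin{abstract}
We study a wage earner who consumes, buys life insurance and trades nominal bonds when the yield curve and the price index are hit by common jumps. The curve has $d$ mean-reverting factors. Their jumps are bounded, with intensity bounded below on some open set, and the traded assets span the Brownian risk, with arbitrary correlations. We prove that the market is approximately complete if and only if the mean-reversion speeds are non-resonant. For distinct speeds, this means linearly independent over the rationals. In that case the wage earner has the complete market value, which we compute for exponential and power utilities, and the associated backward stochastic differential equation is linear. We then determine how many bonds are needed. Consider power utility in a L\'evy--Vasicek model with $d\geq2$, deterministic coefficients, Esscher risk premia, a log-linear price index and nonzero myopic demand. For almost every vector of speeds, the least welfare loss with $n$ bonds from a bounded maturity window is $\exp(-n^{1/(2d-1)+o(1)})$. For a dense set of speeds, the loss does not tend to zero.
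\end{abstract}

\maketitle

\section{Introduction}

A household that saves and insures for several decades cares about purchasing power, while most of the assets it can buy pay in currency. The choice of portfolio, consumption and life insurance goes back to Richard \cite{Richard}, and it has since been studied with labor income and with inflation (see, e.g., Pliska and Ye \cite{PY}, Kwak and Lim \cite{KL}, Han and Hung \cite{HH}). Guambe and Kufakunesu \cite{GK} let the forward rates and the consumer price index jump together. Their investor trades three risky assets under compact constraints, and they use quadratic-exponential backward stochastic differential equations (BSDEs) as in Morlais \cite{Morlais}. They take the Brownian motions to be independent, because they expect correlations to lead to a BSDE not covered by the available theory.

In this paper, we ask how much of the jump risk in such a model is really unhedgeable. The model prices a whole curve of bonds, and we let the investor use any finite number of them, with maturities in a fixed window. Bj\"ork {\it et al.} \cite{BDKR,BKR} showed that uniqueness of the martingale measure in a bond market with jumps corresponds to approximate completeness. Eberlein, Jacod and Raible \cite{EJR} proved uniqueness for several classes of L\'evy term structure models, notably with a one-dimensional driving process. Exact replication of all claims fails, by Barski and Zabczyk \cite{BZ} and Barski \cite{Barski}. The one-dimensional argument is that a Laplace transform is determined by its values on an interval. With $d\geq2$ factors, the bonds only give the values of a $d$-dimensional Laplace transform along a curve, and one might expect incompleteness to be the rule. We do not know of an earlier criterion for this case.

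Our first result, Theorem \ref{main}, gives such a criterion for $d$ mean-reverting Ornstein--Uhlenbeck factors. We assume bounded jumps whose intensity is bounded below on an open set, and that the Brownian risk is spanned. Then the market is approximately complete exactly when the mean-reversion speeds are non-resonant. For example, with speeds $(1,\sqrt2)$, nominal bonds approximate every exposure to the two-dimensional jumps, including that of the price index. With speeds $(1,2)$, the jump of every bond portfolio solves a heat equation after a change of variables, and no finite set of further assets completes the market. In the non-resonant case we obtain the value of the wage earner's problem with arbitrary correlations, non-Markovian risk premia and no compactness constraint. The BSDE that appears is linear.

Our second result, Theorem \ref{rate}, determines the number of bonds required. It concerns power utility in the L\'evy--Vasicek model with $d\geq2$, deterministic coefficients, Esscher risk premia and a log-linear price index. If the myopic demand is nonzero, then for almost all speeds
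$$
\bigl(\ln(1/\eps)\bigr)^{2d-1+o(1)}
$$
bonds are necessary and sufficient to bring the welfare loss below $\eps$. A fixed ladder of equally spaced maturities attains this order. The lower bound allows positions of any size, and bonds that are reselected at every instant. A count of parameters would suggest the exponent $d$, so the exponent $2d-1$ requires a finer argument.

Several of our tools are classical. We use the static budget constraint of Cox and Huang \cite{CH}. The approximation of general strategies by finite portfolios is in the spirit of De Donno, Guasoni and Pratelli \cite{DGP}. Our ladders synthesize weighted monomials in the jump, which play the role of the power-jump assets of Corcuera, Nualart and Schoutens \cite{CNS}. Diophantine conditions are known to govern polynomial inequalities on exponential curves, see Coman and Poletsky \cite{CP}. The lower bound uses an inequality of Tur\'an type \cite{Turan}, and a passage from discrete to continuous bounds of the kind studied for regular grids by Rakhmanov \cite{Rakhmanov}.

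The model is set out in Section 2. Section 3 proves the completeness criterion and treats the exponential and power utilities. Section 4 is devoted to the number of bonds, and Section 5 concludes.

\section{Model formulation}

Fix a horizon $T$ and a maturity window $[T_1,T_2]$, with $0<T\leq T_1<T_2$. Let $W$ be a standard Brownian motion in $\R^{d_0}$. Let $N$ be an independent Poisson random measure on $[0,T]\times(\R^d\setminus\{0\})$, with intensity $dt\,\nu(dz)$ and compensated measure $\tilde N$. They generate the augmented filtration $\{\mathcal F_t\}$ on $(\Omega,\mathcal F_T,\mathbb P)$. The letter $C$ denotes positive constants which may change from line to line. We assume throughout:
\begin{itemize}
\item[(A1)] The measure $\nu$ is carried by a closed cube $\K$ centered at $0$, and $\int|z|^2\nu(dz)<\infty$. On some closed cube $\K_0\subset\K\setminus\{0\}$ we have $\nu(dz)\geq dz/C$.
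\end{itemize}
For an arbitrary $d\times d_0$ matrix $\sigma$, put $L(t):=\sigma W(t)+\int_0^t\int z\,\tilde N(du,dz)$.

The risk premia are a bounded predictable process $\varphi$ and a predictable function $\psi$ with $|\psi(t,z)|\leq C|z|$. They define a measure $\Q$ with density process
$$
Z:=\mathcal E\Bigl(\int\varphi\cdot dW+\iint(e^{\psi}-1)\,d\tilde N\Bigr),
$$
where $\mathcal E$ is the stochastic exponential. Put $W^\Q:=W-\int\varphi\,dt$ and $\tilde N^\Q:=N-e^\psi\nu(dz)dt$. An \emph{exposure} is an element $\h=(\zeta,g)$ of $\mathcal H:=\R^{d_0}\times L^2(\nu)$, and $g$ is its \emph{jump part}. For predictable $\h$ with $\int_0^T\|\h\|^2dt<\infty$ a.s., we write
$$
\h\,d\M:=\zeta\cdot dW^\Q+\int g(z)\,\tilde N^\Q(dt,dz).
$$
Every square integrable $\Q$-martingale is a constant plus such an integral, with $\E_\Q\int_0^T\|\h\|^2dt<\infty$ (\cite[Theorems III.4.34 and III.5.24]{JS}). For $f\in C^1(\K)$, set
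$$
\h[f]:=\bigl(\sigma^\top\nabla f(0),\,f-f(0)\bigr).
$$
By (A1), $f\mapsto\h[f]$ is a bounded linear map from $C^1(\K)$ to $\mathcal H$.

The nominal forward rates are
$$
f_{\rm nom}(t,s)=f_{\rm nom}(0,s)+\int_0^t\mu(u,s)\,du+\int_0^t\gamma(s-u)\cdot dL(u),
$$
with a bounded initial curve and a smooth function $\gamma:[0,\infty)\to\R^d$. The short rate is $r(t):=f_{\rm nom}(t,t)$. Define
$$
B(\tau):=\int_0^\tau\gamma(u)\,du,\qquad e_\tau(z):=e^{-B(\tau)\cdot z}.
$$
The drift $\mu$ is given by the Heath--Jarrow--Morton condition
$$
\int_t^{t+\tau}\mu(t,u)\,du=\frac12|\sigma^\top B(\tau)|^2-B(\tau)\cdot\sigma\varphi+\int\bigl[(e_\tau-1)e^\psi+B(\tau)\cdot z\bigr]\nu(dz).
$$
By It\^o's formula, the price of the bond with maturity $s$ then satisfies
\begin{equation}\label{bond}
dP(t,s)=P(t-,s)\bigl\{r(t)\,dt+\h[e_{s-t}]\,d\M\bigr\}.
\end{equation}

We consider curves with $d$ mean-reverting factors. Let $\Sigma$ be a finite set of complex numbers with positive real parts, the \emph{speeds}, with multiplicities $m_k$ adding up to $d$. We assume that the components of $\gamma$ form a basis of the complex span of the $d$ functions
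\begin{equation}\label{monomials}
\tau^je^{-k\tau},\qquad k\in\Sigma,\quad0\leq j<m_k.
\end{equation}
This is the volatility generated by a minimal stable Ornstein--Uhlenbeck system. The main example is the \emph{L\'evy--Vasicek model}, in which $\gamma_i(\tau)=e^{-k_i\tau}$ with distinct $k_1,\dots,k_d>0$.

We call the model \emph{non-resonant} if the $d$ pairs $(j,k)\in\Z\times\mathbb C$ in \eqref{monomials} are linearly independent over $\Z$. Equivalently, the distinct speeds are rationally independent, and all of them are simple except possibly one, which is double.

The map $\gamma\mapsto\int_\cdot^\infty\gamma$ is a bijection of the span of \eqref{monomials}. Hence there is an invertible affine map $w:\mathbb C^d\to\mathbb C^d$ such that
\begin{equation}\label{w}
w(-B(\tau))=(\tau^je^{-k\tau})_{(j,k)}.
\end{equation}
In the L\'evy--Vasicek model, $w_i(b)=1+k_ib_i$.

The traded assets are the money account, the bonds with maturities in $[T_1,T_2]$, and $d_1\geq0$ further assets, such as a share or an inflation-linked account. The latter satisfy
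$$
dS_j=S_j(t-)\{r\,dt+(\sigma_j,g_j)\,d\M\}.
$$
Here $\sigma_j$ and $g_j$ are bounded predictable processes with values in $\R^{d_0}$ and $C^1(\K)$, such that $g_j(t,0)=0$ and $g_j>-1$. To isolate the effect of the jumps, we assume throughout:
\begin{itemize}
\item[(A2)] For all $(t,\omega)$, the rows of $\sigma$ and the vectors $\sigma_j(t)$ span $\R^{d_0}$.
\end{itemize}
The consumer price index $I$ is any positive adapted c\`adl\`ag process such that $\sup_t|\ln I(t)|$ has all exponential moments. Note that the index has no source of jump risk other than $N$, which also drives the curve. The variables $\sup_t|r(t)|$ and $\sup_t|\ln Z(t)|$ also have all exponential moments, since the coefficients and the jumps are bounded.

The force of mortality $\lambda$, the premium-insurance ratio $\eta$ and the discount rate $\varrho$ are bounded predictable processes, with $\lambda$ and $\eta$ bounded below by a positive constant. As in \cite{Richard,GK}, a premium rate $p$ gives the legacy $\ell=X+p/\eta$, where $X$ is the wealth. A negative premium is an annuity. Put
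$$
\Gamma(t):=e^{-\int_0^t(r+\eta)du},\qquad D(t):=e^{-\int_0^t(\varrho+\lambda)du}.
$$

A \emph{plan} $\Pi=(c,\ell,\xi)$ consists of nonnegative progressive consumption and legacy processes and a nonnegative terminal payment. Its discounted cost is
$$
\Cost(\Pi):=\int_0^T\Gamma(c+\eta\ell)\,dt+\Gamma(T)\xi.
$$
A \emph{portfolio} consists of predictable amounts invested in a finite list of traded assets. Its exposure $\h$ is the corresponding linear combination of the exposures of the assets, and we require $\int_0^T\|\h\|^2dt<\infty$ a.s. Starting from $x_0>0$, the wealth satisfies $dX=(rX-c-p)dt+\h\,d\M$, that is,
\begin{equation}\label{wealth}
\Gamma(t)X(t)+\int_0^t\Gamma(c+\eta\ell)\,du=x_0+G(t),\qquad G:=\int\Gamma\h\,d\M.
\end{equation}
The plan is \emph{financed} if some portfolio gives $X\geq0$ and $X(T)\geq\xi$. It is \emph{affordable} if $\E_\Q[\Cost(\Pi)]\leq x_0$.

A \emph{martingale measure} is a probability $\Q'\sim\mathbb P$ under which the discounted prices of all traded assets are local martingales. For a financed plan, $G$ is a stochastic integral bounded below. It is therefore a supermartingale under every martingale measure \cite{AS}, and
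\begin{equation}\label{budget}
\E_{\Q'}[\Cost(\Pi)]\leq x_0.
\end{equation}
In particular, financed plans are affordable.

Let $U$ be concave and increasing on $(0,\infty)$, with $U(0):=U(0+)$, and suppose that for some $a\in(0,1)$
\begin{equation}\label{growth}
-C(1+x^{-C})\leq U(x)\leq C(1+x^a).
\end{equation}
The wage earner values real quantities. After integrating out the time of death as in \cite{GK}, the performance of a plan is
$$
J(\Pi):=\E\Bigl[\int_0^TD\,\bigl[U(c/I)+\lambda U(\ell/I)\bigr]dt+D(T)U\bigl(\xi/I(T)\bigr)\Bigr].
$$
Let $V$ be the supremum of $J$ over financed plans, and let $V^*$ be its supremum over affordable plans. Thus $V^*$ is the value in a complete market with pricing measure $\Q$. The inequality $(c/I)^a\leq Z\Gamma c+(Z\Gamma I)^{-a/(1-a)}$ shows that $J$ is well defined on affordable plans and that $V\leq V^*<\infty$.

\section{The spanning approach to optimal investment, consumption and insurance}

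We first describe the general technique. Let $\Pi$ be a plan with $\Cost(\Pi)\in L^2(\Q)$, and define $X$ by
$$
\Gamma(t)X(t):=\E_\Q[\Cost(\Pi)\mid\mathcal F_t]-\int_0^t\Gamma(c+\eta\ell)\,du.
$$
By martingale representation, there is an exposure process $\mathbf z$ such that $(X,\mathbf z)$ solves the linear BSDE with jumps
\begin{equation}\label{bsde}
dX=\bigl[(r+\eta)X-c-\eta\ell\bigr]dt+\mathbf z\,d\M,\qquad X(T)=\xi.
\end{equation}
In general $\mathbf z$ is not the exposure of a portfolio, so we approximate it. Suppose that $\xi>0$. Then $X$ and $X_-$ are positive, the relative exposure $\h:=\mathbf z/X_-$ has jump part $>-1$ almost everywhere, and
$$
\Gamma X=X(0)\,\mathcal E\Bigl(\int\h\,d\M\Bigr)\exp\Bigl(-\int\frac{c+\eta\ell}{X}\,dt\Bigr).
$$
Let $\h'$ be the exposure of a portfolio, with jump part $>-1$, and put
\begin{equation}\label{track}
Y:=\mathcal E\Bigl(\int\h'\,d\M\Bigr)\Big/\mathcal E\Bigl(\int\h\,d\M\Bigr),\qquad Y\Pi:=(Yc,\,Y\ell,\,Y(T)\xi).
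\end{equation}
Use the amounts of this portfolio as fractions of wealth. Then $Y\Pi$ is financed from the capital $X(0)$, with wealth $YX$. The problem is thus to decide which exposures can be approximated by portfolios.

\subsection{The completeness criterion}

The main result of this section is the following.

\begin{theorem}\label{main}
In the model of Section 2, under {\rm(A1)} and {\rm(A2)}, the following are equivalent.
\begin{itemize}
\item[(i)] The model is non-resonant.
\item[(ii)] $\Q$ is the only martingale measure.
\item[(iii)] For every $x_0>0$, every affordable plan is a limit in measure of financed plans.
\end{itemize}
If they hold, then $V=V^*$ for every $x_0>0$ and every utility satisfying \eqref{growth}.
\end{theorem}

Note that (i) does not involve the correlations, the risk premia, the maturity window or the further assets. With $\xi=I(T)$, statement (iii) says that an inflation-linked bond can be approximately replicated. Before the proof, we establish two lemmas. The first is a variant of the uniqueness theorem for Dirichlet series.

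\begin{lemma}\label{span}
If the model is non-resonant and $0\leq\tau_1<\tau_2$, then the functions $e_\tau$, $\tau\in[\tau_1,\tau_2]$, span a dense subspace of $C^1(\K)$.
\end{lemma}

\begin{proof}
Let $\Xi$ be a continuous linear functional which annihilates these functions. The function $F(b):=\Xi(e^{b\cdot z})$ is entire on $\mathbb C^d$. By analyticity in $\tau$, we have $F(-B(\tau))=0$ for all $\tau\geq0$. Expand $F=\sum_\alpha F_\alpha w^\alpha$ over the multi-indices $\alpha$, so that $\sum|F_\alpha|<\infty$. By \eqref{w},
$$
\sum_\alpha F_\alpha\,\tau^{j(\alpha)}e^{-k(\alpha)\tau}=0,\qquad\tau\geq0,
$$
where $(j(\alpha),k(\alpha))$ is the combination of the pairs $(j,k)$ with coefficients $\alpha$. By non-resonance, different multi-indices give different pairs.

Suppose that $F\neq0$. Let $\rho$ be the least value of $\operatorname{Re}k(\alpha)$ with $F_\alpha\neq0$, and let $j$ be the largest $j(\alpha)$ among the finitely many minimizers. For some $\eps>0$, all functions \eqref{monomials} are bounded by $e^{-\eps\tau}$ for large $\tau$. The terms with $|\alpha|>(\rho+1)/\eps$ therefore add up to $O(e^{-(\rho+1)\tau})$. Multiplying the series by $\tau^{-j}e^{\rho\tau}$, we find that a nonzero finite sum $\sum F_\alpha e^{-i\operatorname{Im}k(\alpha)\tau}$, with distinct frequencies, tends to $0$. This is impossible, because its mean square is $\sum|F_\alpha|^2>0$.

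Hence $F=0$. Differentiating at $b=0$ shows that $\Xi$ annihilates all polynomials. These are dense in $C^1(\K)$, so $\Xi=0$.
\end{proof}

\begin{lemma}\label{obstruction}
Let $\gamma$ be any smooth volatility. Suppose that a nonzero real distribution $\Xi$, supported in a cube of smaller side than $\K_0$, satisfies $\Xi(e_\tau)=0$ for all $\tau\geq0$. Then the martingale measure is not unique.
\end{lemma}

\begin{proof}
Let $\upsilon(t,z)$ be bounded, predictable and supported in $\K_0$. By (A1), the density $\varsigma$ of Lebesgue measure on $\K_0$ with respect to $\nu$ is bounded. For small $\eps>0$, the martingale $\mathcal E(\eps\iint\upsilon\varsigma e^{-\psi}d\tilde N^\Q)$ defines a probability $\Q'\sim\Q$, whose density has all moments. Under $\Q'$, the process $W^\Q$ is still a Brownian motion, and $N$ has compensator
\begin{equation}\label{compensator}
\bigl(e^{\psi}\nu(dz)+\eps\,\upsilon(t,z)\,dz\bigr)dt.
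\end{equation}
Hence $\Q'$ is a martingale measure if $\upsilon(t,\cdot)$ is orthogonal in $L^2(dz)$ to the jump part of every traded asset.

For test functions $\phi$ supported in a suitable open set, the convolutions $\Xi*\phi$ are supported in $\K_0$. They form an infinite-dimensional space, since convolution with $\Xi$ is injective on test functions. Each is orthogonal to all $e_\tau$, including $e_0=1$. Choose $d_1+1$ linearly independent ones. A predictable combination $\upsilon(t,\cdot)$ of them, with a unit vector of coefficients, is then also orthogonal to $g_1(t,\cdot),\dots,g_{d_1}(t,\cdot)$. This gives a martingale measure $\Q'\neq\Q$.
\end{proof}

\noindent{\it Proof of Theorem \ref{main}.}

(ii)$\Rightarrow$(i). Suppose that $v\in\Z^d\setminus\{0\}$ is a relation between the pairs $(j,k)$, with positive and negative parts $v^+$ and $v^-$. By \eqref{w}, the nonzero polynomial
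\begin{equation}\label{binomial}
P_v(b):=w(b)^{v^+}-w(b)^{v^-}
\end{equation}
vanishes on the real curve $-B(\tau)$. Its real or imaginary part is a nonzero real polynomial $P$ with the same property. Lemma \ref{obstruction} applies to $\Xi(f):=(P(\partial)f)(0)$, so (ii) fails.

(iii)$\Rightarrow$(ii). Let $\Q'$ be a martingale measure and let $\Q(A)>0$. The plan $(0,0,\mathbf 1_A/\Gamma(T))$ is affordable from $x_0=\Q(A)$. By (iii), \eqref{budget} and Fatou's lemma, $\Q'(A)\leq\Q(A)$. As $A$ is arbitrary, $\Q'=\Q$.

(i)$\Rightarrow$(iii), and the equality $V=V^*$. We proceed in three steps.

{\it Step 1.} Let $\pi^1=0,\pi^2,\dots$ list the constant portfolios with rational amounts and rational maturities. Fix $(t,\omega)$ and $(\zeta,g)\in\mathcal H$ with $g\geq-1$. We claim that $(\zeta,g)$ is a limit in $\mathcal H$ of time $t$ exposures of portfolios $\pi^i$ whose jump parts are $>-1$ on $\K$.

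By (A2), $\zeta=\sigma^\top v+\sum_j\vartheta_j\sigma_j$ for some $v\in\R^d$ and $\vartheta_j\in\R$. Put $v':=v+\sum_j\vartheta_j\nabla g_j(0)$. Approximate $g$ in $L^2(\nu)$ by a smooth function $>-1$ which vanishes near $0$. Add to it $(v'\cdot z)\phi(z/\eps)$, where $\phi$ is a test function equal to $1$ near $0$. The added term tends to $0$ uniformly and in $L^2(\nu)$ as $\eps\to0$. We obtain a smooth $\tilde g>-1$, as close to $g$ as we wish, with $\tilde g(0)=0$ and $\nabla\tilde g(0)=v'$.

By Lemma \ref{span}, $\tilde g-\sum_j\vartheta_jg_j$ is a $C^1$-limit of sums $f=\sum_i\theta_ie_{s_i-t}$ with $s_i\in[T_1,T_2]$. By \eqref{bond}, the portfolio $(\theta,\vartheta)$ has exposure $\h[f]+\sum_j\vartheta_j(\sigma_j,g_j)$. This converges to $(\zeta,\tilde g)$ in $\mathcal H$, and the jump part converges uniformly. A small perturbation makes the amounts and maturities rational, which proves the claim.

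{\it Step 2.} Let $\Pi$ be a plan such that $\Cost(\Pi)$ is bounded and $\Gamma(T)\xi$ is bounded away from $0$. Then $\Gamma X$ is bounded away from $0$, so the relative exposure satisfies $\E_\Q\int_0^T\|\h\|^2dt<\infty$.

Among those of $\pi^1,\dots,\pi^n$ whose jump part at time $t$ is $>-1$, choose the first whose exposure $\h^n(t)$ is nearest to $\h(t)$. This choice is predictable. We have $\|\h^n-\h\|\leq\|\h\|$, because $\pi^1=0$, and $\h^n\to\h$ a.e.\ by Step 1. Thus $\int\h^nd\M\to\int\h\,d\M$ in the space of square integrable $\Q$-martingales. By the stability of stochastic exponentials (\cite[Chapter V]{Protter}), the ratios $Y^n$ in \eqref{track} tend to $1$ uniformly in probability. So $\Pi$ is a limit of plans financed from $\E_\Q[\Cost(\Pi)]$.

{\it Step 3.} Let $\Pi^0$ be the plan for which $\Gamma c$, $\Gamma\ell$ and $\Gamma(T)\xi$ equal a small positive constant, so that the money account finances it from $x_0$. By \eqref{growth}, the utilities of $\eps\Pi^0$ are integrable for every $\eps>0$.

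Let $\Pi$ be affordable, let $\Pi^M:=\Pi\wedge M\Pi^0$ and let $0<\eps<1/2$. Apply Step 2 to $(1-2\eps)\Pi^M+\eps\Pi^0$, and add $\eps\Pi^0$ to the approximating plans. As \eqref{wealth} is linear, we get plans financed from $x_0$ which dominate $\eps\Pi^0$ and converge to $(1-2\eps)\Pi^M+2\eps\Pi^0$. Letting $M\to\infty$ and $\eps\to0$ gives (iii). Moreover, Fatou's lemma and concavity give
$$
V\geq(1-2\eps)J(\Pi^M)+2\eps J(\Pi^0).
$$
If $J(\Pi)>-\infty$, then $J(\Pi^M)\uparrow J(\Pi)$ by monotone convergence. Hence $V\geq J(\Pi)$, and $V=V^*$.
\hfill$\square$

\begin{remark}
Lemma \ref{obstruction} also settles three related models.

(1) For the Nelson--Siegel volatility $\gamma=(1,e^{-k\tau},k\tau e^{-k\tau})$, the curve $B$ is an affine image of $(\tau,e^{-k\tau},\tau e^{-k\tau})$, which lies on a quadric. Uniqueness fails for every $k>0$.

(2) Mean reversion cannot be dropped. Let $\gamma=(1,e^{-k_2\tau},\dots,e^{-k_d\tau})$ with $d\geq3$ and $k_i>0$. Choose positive integers $v_2,v_3$ for which $s:=v_2k_2-v_3k_3$ is close to $0$. The function $(1+k_2b_2)^{v_2}-e^{sb_1}(1+k_3b_3)^{v_3}$ vanishes on the curve $-B(\tau)$. It is the Laplace transform of a distribution whose support has diameter $|s|$. So uniqueness fails for all speeds.

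(3) Suppose that a whole curve of inflation-linked bonds is also traded, with jump factors $e^{\tilde b(\tau)\cdot z}$, where $\tilde b$ is an affine function of $B$. In a resonant model, the curve $\tilde b$ also lies in the zero set of a nonzero real polynomial. Using the product of this polynomial with $P$ shows that uniqueness still fails. Such bonds therefore add no value in the non-resonant case, and they do not complete the market in the resonant case.
\end{remark}

\subsection{The exponential and power utilities}

Put $\Theta:=Z\Gamma I/D$.

\begin{corollary}\label{explicit}
Suppose that the model is non-resonant. Then $V=J(\Pi^*)$, where $\Pi^*=(c^*,\ell^*,c^*(T))$ is given as follows.
\begin{itemize}
\item[(a)] If $U(x)=-e^{-\delta x}$ with $\delta>0$, then
$$
c^*=\frac I\delta\ln^+\frac{\delta}{y_0\Theta},\qquad \ell^*=\frac I\delta\ln^+\frac{\delta\lambda}{y_0\eta\Theta},
$$
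where $y_0>0$ is chosen so that $\E_\Q[\Cost(\Pi^*)]=x_0$.
\item[(b)] If $U(x)=x^\kappa/\kappa$ with $\kappa\in(-\infty,1)\setminus\{0\}$, then
$$
c^*=\frac{x_0}{A}\,I\,\Theta^{-\frac1{1-\kappa}},\qquad \ell^*=\Bigl(\frac\lambda\eta\Bigr)^{\frac1{1-\kappa}}c^*,\qquad V=\frac{x_0^\kappa}{\kappa}A^{1-\kappa}.
$$
Here $A:=\E_\Q\int_{[0,T]}\Gamma I\Theta^{-1/(1-\kappa)}d\varpi$, and $\varpi$ is the measure $(1+\eta(\lambda/\eta)^{1/(1-\kappa)})dt$ plus a unit mass at $T$.
\end{itemize}
In both cases $\Pi^*$ is a limit of financed plans. Its wealth $X^*$ solves the linear BSDE \eqref{bsde}, and its premium rate is $p^*=\eta(\ell^*-X^*)$.
\end{corollary}

\begin{proof}
In (a), the expected cost is continuous in $y_0$, with limits $\infty$ and $0$ as $y_0\to0$ and $y_0\to\infty$. So $y_0$ exists. In (b), put $y_0:=(x_0/A)^{\kappa-1}$. In both cases $\Pi^*$ has expected cost $x_0$. Moreover, $c^*$ maximizes $DU(c/I)-y_0Z\Gamma c$ over $c\geq0$, and $\ell^*$ maximizes $D\lambda U(\ell/I)-y_0Z\Gamma\eta\ell$ over $\ell\geq0$. Integrating gives $J(\Pi)\leq J(\Pi^*)$ for every affordable $\Pi$. Hence $J(\Pi^*)=V^*$, and Theorem \ref{main} applies.
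\end{proof}

The identity $J(\Pi^*)=V^*$ does not use non-resonance, and we keep this notation for all speeds.

\section{The number of bonds}

In this section we take $U(x)=x^\kappa/\kappa$, $\kappa\in(-\infty,1)\setminus\{0\}$, and make the following assumptions.
\begin{itemize}
\item[(B1)] The model is the L\'evy--Vasicek model, with $d\geq2$ and speeds $k=(k_1,\dots,k_d)$. Only the money account and the bonds are traded.
\item[(B2)] The rates $\lambda,\eta,\varrho$ are deterministic. The premia are of Esscher type, that is, $\varphi=\sigma^\top\beta$ and $\psi(t,z)=\beta\cdot z$ for some $\beta\in\R^d$. The index satisfies
$$
\ln I(t)=\mu_I(t)+\int_0^t\iota(t-u)\cdot dL(u),
$$
with deterministic $C^1$ functions $\mu_I$ and $\iota$.
\end{itemize}
Let $V_n$ be the supremum of $J$ over plans financed by portfolios which hold at most $n$ bonds at each instant. Which bonds are held may depend on $(t,\omega)$. The welfare loss is $\Delta_n:=V^*-V_n$. Define
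$$
b(\tau):=\frac{\kappa(B(\tau)-\iota(\tau))-\beta}{1-\kappa},\qquad b^0:=b(0)=-\frac{\beta+\kappa\iota(0)}{1-\kappa}.
$$
We will see that $b^0$ is the myopic demand for the factors. The lower bound requires that this demand differ from the profile of a single bond, in the following sense.
\begin{itemize}
\item[(B3)] The numbers $|1+k_ib_i^0|^{1/k_i}$, $1\leq i\leq d$, are not all equal.
\end{itemize}

We say that $k$ is \emph{Diophantine} if, for some exponent $a$, there is a constant $C$ such that $|v\cdot k|\geq|v|^{-a}/C$ for all $v\in\Z^d\setminus\{0\}$. It is \emph{of Roth type} if this holds for every $a>d-1$. Almost every $k$ is of Roth type, by the Borel--Cantelli lemma. So is every $k$ with algebraic and rationally independent coordinates, by Schmidt's theorem \cite{Schmidt}.

\begin{theorem}\label{rate}
Assume {\rm(B1)} and {\rm(B2)}.
\begin{itemize}
\item[(a)] If $k$ is Diophantine, then $\Delta_n\leq\exp(-n^{1/(2d-1)})$ for large $n$. This bound is achieved with the fixed maturities $T_1+j(T_2-T_1)/n$, $0\leq j<n$.
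\item[(b)] If $k$ is of Roth type and {\rm(B3)} holds, then for every $\eps>0$ we have $\Delta_n\geq\exp(-n^{1/(2d-1)+\eps})$ for large $n$.
\item[(c)] If some $v\in\Z^d$ satisfies $v\cdot k=0$ and $P_v(b^0)\neq0$, with $P_v$ as in \eqref{binomial}, then $\inf_n\Delta_n>0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{generic}
Assume {\rm(B1)} and {\rm(B2)}, and fix all data except $k$, with $b^0\neq0$. For almost every $k$, the least $n$ with $\Delta_n\leq\eps$ is $(\ln(1/\eps))^{2d-1+o(1)}$ as $\eps\to0$. For a dense set of $k$, we have $\inf_n\Delta_n>0$.
\end{corollary}

\begin{proof}
Say $b^0_1\neq0$. For each $k_2$, the equation $|1+k_1b_1^0|^{1/k_1}=|1+k_2b_2^0|^{1/k_2}$ has finitely many solutions $k_1$. So it fails on an open set of full measure, on which (B3) holds. Parts (a) and (b) give the first assertion. Part (c) applies at every point of this open set at which $k_1/k_2$ is rational.
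\end{proof}

We reduce the theorem to two statements on approximation by exponential sums. For a compact set $\mathcal B\subset\R^d$, let $\mathcal T(\mathcal B)$ be the set of functions
$$
\Phi(z)=\int e^{b\cdot z}\chi(db),\qquad\chi\text{ a probability measure on }\mathcal B.
$$
Put $y_i:=z_i/k_i$, $u_\alpha(z):=e^{-(y_1+\dots+y_d)}y^\alpha/\alpha!$ and $\Lambda_\alpha:=\alpha\cdot k$. Then
\begin{equation}\label{expansion}
e^{b\cdot z}=\sum_\alpha w(b)^\alpha u_\alpha,\qquad e_\tau=\sum_\alpha e^{-\Lambda_\alpha\tau}u_\alpha,\qquad\sum_{|\alpha|=j}\|u_\alpha\|_{C^1(\K)}\leq\frac{C^{j+1}}{j!}.
\end{equation}
Below, neither the constants nor the meaning of ``large $n$'' depend on $t$, $\Phi$ or the portfolio.

\subsection{Approximation by a ladder}

\begin{proposition}\label{upper}
Let $k$ be Diophantine, let $\mathcal B$ be compact, and put $h:=(T_2-T_1)/n$. For large $n$, every $t\in[0,T]$ and every $\Phi\in\mathcal T(\mathcal B)$, there is $f=\sum_{j=0}^{n-1}\theta_je_{T_1+jh-t}$ with
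$$
\|f-\Phi\|_{C^1(\K)}\leq\exp(-2n^{1/(2d-1)}).
$$
The amounts $\theta_j$ are continuous functions of $t$ and of finitely many moments of $\chi$.
\end{proposition}

\begin{proof}
Let $m:=\eps_0(n/\ln^2n)^{1/(2d-1)}$, where $\eps_0\in(0,1)$ is chosen below. Put $x_\alpha:=e^{-h\Lambda_\alpha}$ and $x_*:=e^{-2mh}$. Let $\mathsf T$ be the Chebyshev polynomial of degree $\lfloor n/2\rfloor$. For $\Lambda_\alpha\leq m$, define
$$
q_\alpha(x):=\frac{\mathsf T(2x/x_*-1)}{\mathsf T(2x_\alpha/x_*-1)}\prod_{\alpha'\neq\alpha,\ \Lambda_{\alpha'}\leq2m}\frac{x-x_{\alpha'}}{x_\alpha-x_{\alpha'}}.
$$
The product has at most $Cm^d=o(n)$ factors, so $\deg q_\alpha<n$. By the Diophantine condition, each denominator in the product is at least $n^{-C}$ in modulus. Since $2x_\alpha/x_*-1\geq1+2mh$, we have
$$
\mathsf T(2x_\alpha/x_*-1)\geq\tfrac12e^{\lfloor n/2\rfloor\sqrt{mh}}.
$$
Consequently, on $[0,x_*]$,
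$$
|q_\alpha|\leq2\exp\bigl(Cm^d\ln n-\sqrt{nm}/C\bigr),
$$
with $C$ independent of $\eps_0$. As $\sqrt{nm}=\eps_0^{1/2-d}m^d\ln n$, we can fix $\eps_0$ so that the right side is at most $\exp(-m^d\ln n)$.

Let $\Phi_\alpha:=\int w^\alpha d\chi$, so that $|\Phi_\alpha|\leq C^{|\alpha|}$. Put $\tau_0:=T_1-t$ and define $\theta$ by
$$
\sum_j\theta_jx^j=\sum_{\Lambda_\alpha\leq m}\Phi_\alpha e^{\tau_0\Lambda_\alpha}q_\alpha(x).
$$
By \eqref{expansion}, the coefficient of $u_\alpha$ in $f$ is $e^{-\tau_0\Lambda_\alpha}\sum_j\theta_jx_\alpha^j$. It equals $\Phi_\alpha$ if $\Lambda_\alpha\leq m$, and it vanishes if $m<\Lambda_\alpha\leq2m$. If $\Lambda_\alpha>2m$, its modulus is at most $C^m\exp(-m^d\ln n)\leq1$. Hence
$$
\|f-\Phi\|_{C^1(\K)}\leq\sum_{j\geq m/\max_ik_i}\frac{C^{j+1}}{j!}\leq e^{-(m\ln m)/C}.
$$
Finally, $m\ln m/n^{1/(2d-1)}\to\infty$, because $2/(2d-1)<1$.
\end{proof}

\subsection{A lower bound for all portfolios}

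\begin{proposition}\label{lower}
Let $k$ be of Roth type and assume {\rm(B3)}. There is a closed ball $\mathcal B_0$ centered at $b^0$ with the following property. For every $\eps>0$ and large $n$, every $\Phi\in\mathcal T(\mathcal B_0)$ and every $f=\sum_{j=1}^n\theta_je_{\tau_j}$ with $\tau_j\in[0,T_2]$, the set
$$
\bigl\{z\in\K_0:\ |f(z)-\Phi(z)|\geq\exp(-n^{1/(2d-1)+\eps})\bigr\}
$$
has Lebesgue measure at least $n^{-2d}/C$.
\end{proposition}

The idea is that the coefficients of $f$ are values of a function of one variable at the points $\Lambda_\alpha$. Near $x$, these points are about $x^{-(d-1)}$ apart. We show that this function cannot oscillate on scales much shorter than $\sqrt{x/n}$, and the two scales meet at $x=n^{1/(2d-1)}$. We need three lemmas. The first is of Tur\'an type, and the third is a transference argument. For the classical polynomial inequalities of Markov and Chebyshev, see \cite{BE}.

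\begin{lemma}\label{turan}
Fix $A\geq1$ and a nondegenerate box in $\R^d$, and let $\|\cdot\|$ be the supremum norm on the box.
\begin{itemize}
\item[(a)] If $E(x)=\sum_{j=1}^na_je^{s_jx}$ with $s_j\in[-A,A]$, and $0<h\leq A$, then
$$
|E(x)|\leq e^{C(n+|x|/h)}\max_{0\leq i<n}|E(ih)|,\qquad x\in\mathbb C.
$$
\item[(b)] If $E(y)=\sum_{j=1}^na_je^{s_j\cdot y}$ with $s_j\in[-A,A]^d$, then $\|\partial^\alpha E\|\leq(Cn^2)^{|\alpha|}\|E\|$ for all $\alpha$. Moreover, $|E|\geq\|E\|/2$ on a subset of the box of measure at least $n^{-2d}/C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that the $s_j$ are distinct. The points $t_j:=e^{s_jh}$ lie in $[e^{-A^2},e^{A^2}]$. Apply Cauchy's formula on a fixed contour around this interval in the right half-plane. It bounds the divided differences of $t\mapsto t^{x/h}$ at these points by $e^{C(n+|x|/h)}$. Newton's interpolation formula then gives $t_j^{x/h}=\sum_{i<n}c_it_j^i$ for all $j$, with $\sum_i|c_i|\leq e^{C(n+|x|/h)}$. Thus $E(x)=\sum_ic_iE(ih)$.

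(b) Restrict $E$ to a segment which crosses the box parallel to an axis, and rescale the segment to $[0,1]$. Part (a), with $h=1/n$, bounds the restriction by $e^{Cn}\|E\|$ on $|x|\leq4$. Hence a Taylor polynomial of degree at most $Cn$ lies within $\|E\|$ of it in $C^1[0,1]$. Markov's inequality for this polynomial gives $\|\partial_iE\|\leq Cn^2\|E\|$. Since $\partial_iE$ is a sum of the same kind, we can iterate. The gradient bound also shows that $|E|\geq\|E\|/2$ within distance $n^{-2}/C$ of a maximum point.
\end{proof}

\begin{lemma}\label{sampling}
Let $x\in\R$, $\rho>0$, and let $M\geq2$ be an integer. Let $F$ be entire, with $|F|\leq e^M$ on the closed disc of center $x$ and radius $\rho$. Suppose that $|F|\leq A$ on a set which meets every subinterval of $[x-\rho,x+\rho]$ of length $\rho/(10M)$. Then $|F(x)|\leq M^{C_0}A+1$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
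Put $s:=\rho/(5M)$. For $j=\pm1,\dots,\pm M$, choose a point $x_j$ of the set with $|x_j-x-js|\leq s/4$. All these points are within $\rho/4$ of $x$. By Hermite's remainder formula, the polynomial interpolating $F$ at them differs from $F$ at $x$ by at most $e^M3^{-2M}\leq1$. The $i$-th Lagrange basis polynomial has modulus at $x$ at most
$$
\prod_{j\neq i}\frac{|j|+1/4}{|i-j|-1/2}
=\frac{(M!)^2}{(M+i)!\,(M-i)!}\prod_{j\neq i}\Bigl(1+\frac1{4|j|}\Bigr)\Bigl(1-\frac1{2|i-j|}\Bigr)^{-1}.
$$
The first factor is at most $1$, and the product is bounded by a fixed power of $M$. Summing over $i$ gives the result.
\end{proof}

\begin{lemma}\label{density}
Let $k$ be of Roth type, let $\mathcal O\subset(0,\infty)^d$ be a nonempty open cone, and let $\eps'>0$. For all large $x$, there is $\alpha\in\mathcal O\cap\Z^d$ with $|\Lambda_\alpha-x|\leq x^{-(d-1)+\eps'}$.
\end{lemma}

\begin{proof}
Fix $\vartheta\in(0,1)$ with $(d-1)\vartheta<\eps'$. The pigeonhole principle and the Roth condition give, for each $j\geq0$, a vector $v_j\in\Z^d$ with $|v_j|_\infty\leq2^j$ and
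$$
2^{-j(d-1+\vartheta)}/C\leq v_j\cdot k\leq C2^{-j(d-1)}.
$$
Choose $a\in\mathcal O$ with $a\cdot k=1$, and round $xa$ down to a lattice point $\alpha^0$. Then $0\leq x-\alpha^0\cdot k\leq C$. Divide this number by $v_0\cdot k$, the remainder by $v_1\cdot k$, and so on up to $v_i\cdot k$. The $j$-th integer quotient $n_j$ is at most $C2^{j\vartheta}$. The vector $\alpha:=\alpha^0+\sum_{j\leq i}n_jv_j$ therefore satisfies
$$
|\alpha-xa|\leq C2^{i(1+\vartheta)},\qquad|\Lambda_\alpha-x|\leq C2^{-i(d-1)}.
$$
Take $2^i$ comparable to $x^{1-\vartheta}$. Then $|\alpha-xa|=o(x)$, so $\alpha\in\mathcal O$ for large $x$, and the required estimate holds.
\end{proof}

\noindent{\it Proof of Proposition \ref{lower}.}

By (B3), after relabeling, there are real numbers $a_1<a_2$ and a closed ball $\mathcal B_0$ around $b^0$ on which
$$
|w_1|<e^{a_1k_1},\qquad|w_2|>e^{a_2k_2}.
$$
In particular, $w_2$ has constant sign on $\mathcal B_0$. By compactness, there is an open cone $\mathcal O\subset(0,\infty)^d$, close to the first axis, such that $|w^\alpha|\leq e^{a_1\Lambda_\alpha}$ on $\mathcal B_0$ for all $\alpha\in\mathcal O\cap\Z^d$. We may assume that $1/(2d-1)+\eps<1/d$. Put
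$$
m:=n^{1/(2d-1)+\eps/2}.
$$

{\it Step 1. Reduction to a finite sum.} By Carath\'eodory's theorem, some probability measure on $\mathcal B_0$ with at most $Cn$ atoms has the same moments as $\chi$ up to degree $n^{1/d}$. Replacing $\chi$ by this measure changes $\Phi$ by at most $\exp(-n^{1/d})$ on $\K_0$, which is negligible. After this replacement,
$$
E(y):=e^{y_1+\dots+y_d}(f-\Phi)=\sum_j\theta_j\exp\Bigl(\sum_ie^{-k_i\tau_j}y_i\Bigr)-\int e^{w(b)\cdot y}\chi(db)
$$
is a sum of at most $Cn$ exponentials with bounded real exponents. We consider it on the box corresponding to $\K_0$. Let $l:=C_1\ln n$, with $C_1$ a large constant. By Lemma \ref{turan}(b), it suffices to prove that $\|E\|>e^{-4lm}$. Suppose the contrary.

{\it Step 2. Reduction to one variable.} Fix a point $\bar y$ of the box. Then $\partial^\alpha E(\bar y)=g(\Lambda_\alpha)-\bar\Phi_\alpha$, where
$$
g(x):=\sum_{j=1}^n\theta_j'e^{-\tau_jx},\qquad\bar\Phi_\alpha:=\int w^\alpha e^{w\cdot\bar y}\,d\chi,
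$$
for some real numbers $\theta'_j$. For $C_1$ large enough, Lemma \ref{turan}(b) gives, for all $\alpha$,
\begin{equation}\label{coefficients}
|g(\Lambda_\alpha)-\bar\Phi_\alpha|\leq e^{l(\Lambda_\alpha-4m)},\qquad|g(\Lambda_\alpha)|\leq Ce^{l\Lambda_\alpha}.
\end{equation}
The nonnegative multiples of $k_1$ are among the $\Lambda_\alpha$. So Lemma \ref{turan}(a), with $h=k_1$, gives $|g(x)e^{-lx}|\leq e^{Cn\ln n}$ for $|x|\leq2n$. Hence a Taylor polynomial $q$, of degree at most $Cn\ln n$, satisfies
$$
|q(x)-g(x)e^{-lx}|\leq1,\qquad|x|\leq n.
$$
In particular, $|q(\Lambda_\alpha)|\leq C$ whenever $\Lambda_\alpha\leq n$.

{\it Step 3. Descent through the scales.} We claim that there is a constant $C_2$ such that, for each $\rho=2^{-j}n\geq m$ with $j\geq1$,
\begin{equation}\label{descent}
|q(x)|\leq\exp\bigl(C_2\sqrt{n\rho}\,\ln n\bigr),\qquad x\in\mathbb C,\quad|x|\leq2\rho.
\end{equation}
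For $\rho=n/2$, this follows from Step 2.

Suppose that \eqref{descent} holds at a scale $\rho\geq m$, and let $x\in[\rho/2,\rho]$. We apply Lemma \ref{sampling} with radius $\rho/4$ and $M:=\lceil C_2\sqrt{n\rho}\ln n\rceil$. By Lemma \ref{density}, the gaps between the points $\Lambda_\alpha$, $\alpha\in\mathcal O\cap\Z^d$, in the relevant interval are $O(\rho^{-(d-1)+\eps'})$. They are $o(\rho/M)$ provided that
\begin{equation}\label{threshold}
\sqrt n\,\ln n=o\bigl(\rho^{\,d-1/2-\eps'}\bigr).
\end{equation}
By the choice of $m$, this holds uniformly in $\rho\geq m$ if $\eps'$ is small enough. For large $n$ we have $M\leq n^2$, so $|q|\leq n^{C_3}$ on $[\rho/2,\rho]$, with the absolute constant $C_3:=2C_0+1$.

Thus, if \eqref{descent} holds at all scales from $n/2$ down to $\rho$, then $|q|\leq n^{C_3}$ on $[\rho',n/2]$, where $\rho':=\rho/2$. By Chebyshev's inequality, a polynomial of degree $n'$ which is bounded by $1$ on $[-1,1]$ is bounded at $u\in\mathbb C$ by
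$$
\max_\pm|u\pm\sqrt{u^2-1}|^{n'}\leq\exp\bigl(Cn'\sqrt{|u+1|}\bigr).
$$
Rescaling $[\rho',n/2]$ to $[-1,1]$, we obtain
$$
|q(x)|\leq n^{C_3}\exp\bigl(Cn\ln n\sqrt{\rho'/n}\bigr),\qquad|x|\leq2\rho',
$$
with $C$ independent of $C_2$. If $C_2$ is fixed large enough, this is \eqref{descent} at scale $\rho'$. The claim follows by induction.

{\it Step 4. The contradiction.} Let $F(x):=g(x)e^{-a_1x}$, and note that $l\geq|a_1|$ for large $n$. By \eqref{descent} at the scale $\rho\in[m,2m)$, we have $|F(x)|\leq\exp(C\sqrt{nm}\ln n)$ for $|x|\leq2m$. By \eqref{coefficients},
$$
|F(\Lambda_\alpha)-e^{-a_1\Lambda_\alpha}\bar\Phi_\alpha|\leq1\qquad\text{if }\Lambda_\alpha\leq2m.
$$
If also $\alpha\in\mathcal O$, this gives $|F(\Lambda_\alpha)|\leq C$. As in Step 3, Lemmas \ref{sampling} and \ref{density} and \eqref{threshold} yield $|F|\leq n^{C_3}$ on $[m/2,m]$.

Now take $\alpha$ on the second axis, with $\Lambda_\alpha\in[m/2,m]$. Since $w_2$ has constant sign, $|\bar\Phi_\alpha|\geq e^{a_2\Lambda_\alpha}/C$. Therefore
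$$
n^{C_3}\geq|F(\Lambda_\alpha)|\geq e^{(a_2-a_1)m/2}/C-1,
$$
which is false for large $n$.
\hfill$\square$

\subsection{The welfare loss}

\noindent{\it Proof of Theorem \ref{rate}.}

We first compute the relative exposure of $\Pi^*$. Up to deterministic terms, $\ln Z(s)$ equals $\beta\cdot L(s)$, and $\ln\Gamma(s)$ equals $-\int_0^sB(s-u)\cdot dL(u)$. By the formula for $c^*$, the variable $\Gamma(s)c^*(s)$ is a deterministic multiple of $\exp(\int_0^sb(s-u)\cdot dL(u))$. As $L$ is a L\'evy process under $\Q$, the martingale $M^s(t):=\E_\Q[\Gamma(s)c^*(s)\mid\mathcal F_t]$ satisfies
$$
dM^s(t)=M^s(t-)\,\h[e^{b(s-t)\cdot z}]\,d\M,\qquad t\leq s.
$$
Put $\hat X:=\Gamma X^*$ and $G^*(t):=\E_\Q[\Cost(\Pi^*)\mid\mathcal F_t]-x_0$. The measure $\varpi$ is deterministic, so $\hat X(t)=\int_{[t,T]}M^s(t)\varpi(ds)$. Both $\sup\hat X$ and $1/\inf\hat X$ have all moments, the latter because $\hat X\geq M^T$. The stochastic Fubini theorem gives
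\begin{equation}\label{target}
dG^*=\hat X(t-)\,\h[\Phi_t]\,d\M,\qquad\Phi_t(z):=\int_{[t,T]}e^{b(s-t)\cdot z}\,\frac{M^s(t-)}{\hat X(t-)}\,\varpi(ds).
\end{equation}
Thus the relative exposure is $\h[\Phi_t]$, and $\Phi_t\in\mathcal T(b([0,T-t]))$.

(a) Let $\eps_n:=\exp(-2n^{1/(2d-1)})$. Proposition \ref{upper} gives a predictable ladder $f_t$ with $\|f_t-\Phi_t\|_{C^1}\leq\eps_n$. We have $\Phi_t(0)=1$ and $\Phi_t\geq1/C$ on $\K$. So the jump part of $\h[f_t]$ is bounded away from $-1$ for large $n$, and we can use \eqref{track} with $\h'=\h[f_t]$.

The Brownian coefficient and the $\Q$-drift of $\ln Y$ are bounded by $C\eps_n$, and its jump coefficient is bounded by $C\eps_n|z|$. Hence $\E_\Q\exp(\sup|\ln Y|/\eps_n)\leq C$, and $\sup|Y^\kappa-1|$ has norm at most $C\eps_n$ in $L^2(\Q)$. The first order conditions for $\Pi^*$ and the Cauchy--Schwarz inequality give
$$
\Delta_n\leq J(\Pi^*)-J(Y\Pi^*)=\frac{y_0}\kappa\,\E_\Q\int_{[0,T]}\Gamma c^*(1-Y^\kappa)\,d\varpi\leq C\eps_n.
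$$
This proves (a).

For the other two parts we need a stability estimate. Let $\Pi$ be financed, and put $\Delta:=V^*-J(\Pi)$. We may assume that $\xi=X(T)$, so that $\Cost(\Pi)=x_0+G(T)$. Let $\phi_\kappa(u):=u-1-(u^\kappa-1)/\kappa\geq0$. The first order conditions give
\begin{align*}
\frac\Delta{y_0}={}&\E_\Q\Bigl[\int_0^T\Gamma\bigl[c^*\phi_\kappa(c/c^*)+\eta\ell^*\phi_\kappa(\ell/\ell^*)\bigr]dt+\Gamma(T)c^*(T)\phi_\kappa\bigl(\xi/c^*(T)\bigr)\Bigr]\\
&+x_0-\E_\Q[\Cost(\Pi)].
\end{align*}
The last line is nonnegative, and $|u-1|\leq C(\phi_\kappa(u)+\sqrt{\phi_\kappa(u)})$ for $u\geq0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{stability}
\E_\Q|\Cost(\Pi)-\Cost(\Pi^*)|\leq C(\Delta+\sqrt\Delta).
\end{equation}

(b) Choose $t_0<T$ with $b([0,T-t_0])\subset\mathcal B_0$. Suppose that the portfolio holds at most $n$ bonds at each instant. By \eqref{target}, a jump of mark $z$ at time $t$ changes $G-G^*$ by $\hat X(t-)(f_t(z)-\Phi_t(z))$. Here $f_t$ is a predictable combination of at most $n+1$ functions $e_\tau$ with $\tau\in[0,T_2]$, one of which is $e_0=1$.

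Now put $\eps_n:=\exp(-(n+1)^{1/(2d-1)+\eps})$. By Proposition \ref{lower} and (A1), the marks with $|f_t-\Phi_t|\geq\eps_n$ arrive on $[t_0,T]$ with $\Q$-intensity at least $n^{-2d}/C$. So one of them occurs with probability at least $n^{-2d}/C$. Also, $\Q(\inf\hat X<\eps_n)\leq C\eps_n$. For large $n$, it follows that
$$
\Q\bigl(\sup|G-G^*|\geq\eps_n^2/2\bigr)\geq n^{-2d}/C.
$$
The process $G-G^*$ is a $\Q$-supermartingale which starts at $0$ and ends at $\Cost(\Pi)-\Cost(\Pi^*)$. The maximal inequality for supermartingales and \eqref{stability} give
$$
\eps_n^2\,n^{-2d}\leq C(\Delta+\sqrt\Delta).
$$
Since $\eps>0$ is arbitrary, (b) follows.

(c) Choose $t_0<T$ such that $P_v$ has no zero on $b([0,T-t_0])$. Replacing $v$ by $-v$ if necessary, we may assume that $P_v>0$ there. Take a nonzero test function $\phi\geq0$ supported in $\K_0$, and let $\upsilon:=P_v(-\partial)\phi$. Then
$$
\int e^{b\cdot z}\upsilon(z)\,dz=P_v(b)\int e^{b\cdot z}\phi(z)\,dz.
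$$
Hence $\upsilon$ is orthogonal to all $e_\tau$, while $\int(\Phi_t-1)\upsilon\,dz>0$ for $t\geq t_0$.

Let $\Q'$ be the martingale measure given by \eqref{compensator} with the perturbation $\mathbf 1_{\{t>t_0\}}\upsilon(z)$. By \eqref{target}, under $\Q'$ the process $G^*$ is a square integrable martingale plus a drift. This drift vanishes before $t_0$ and is positive afterwards. Thus $\E_{\Q'}[\Cost(\Pi^*)]>x_0$.

If $\inf_n\Delta_n=0$, then \eqref{stability} gives financed plans whose costs converge in probability to $\Cost(\Pi^*)$. Fatou's lemma and \eqref{budget} would then give $\E_{\Q'}[\Cost(\Pi^*)]\leq x_0$, a contradiction.
\hfill$\square$

\begin{remark}
By \eqref{expansion}, about $m^d$ bonds suffice to match all coefficients with $\Lambda_\alpha\leq m$ in a non-resonant model. This is the count that suggests the exponent $d$. The additional bonds in Proposition \ref{upper} keep the remaining coefficients under control. Proposition \ref{lower} shows that, under its hypotheses, this cost cannot be avoided when the maturities are bounded.
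\end{remark}

\section{Conclusion}

We considered a wage earner facing common jumps in the price index and in a yield curve with $d$ mean-reverting factors. Under (A1) and (A2), the market is approximately complete exactly when the speeds are non-resonant. The value of the problem is then the complete market value for all correlations, and the wealth of the limiting optimal plan solves a linear BSDE. For power utility under (B1) and (B2), with nonzero myopic demand and for almost all speeds, a loss of at most $\eps$ requires $(\ln(1/\eps))^{2d-1+o(1)}$ bonds, and an equally spaced ladder achieves this order.

These results allow positions of any size, and they require every jump risk of the index to move the curve. They do not treat the nonlinear BSDE of \cite{GK} for a fixed set of three assets. The sharp rate is proved only for the model of Section 4. It remains to find it for non-Markovian premia and under a bound on the positions.

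\end{document}
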